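\documentclass[12pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\vk}{\mathbf{k}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\veta}{\boldsymbol{\eta}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title{One Convex Program for Processor Sharing\\ Scheduling with Linear Slowdown}
\author{Claude}
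\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the problem of timing the arrivals of $N$ users with equal demands to a shared processor whose service rate falls linearly with the number of users present. The cost combines squared deviations from due dates with sojourn times. Ravner and Nazarathy proved that this cost is a piecewise convex quadratic function of the arrival times, and that a global optimum is found by solving one convex program for each of exponentially many pieces. We give a short proof of their result in a stronger form. The service received by a user is a concave function of an ordered schedule, and it obeys a simple comparison principle. Hence the service equations can be relaxed to inequalities, and one convex quadratic program gives the global optimum. In particular the problem, which was conjectured to be NP-complete, is solvable in polynomial time. The explicit description of the pieces, and a cubic bound on the number of breakpoints along a coordinate, follow from the same principle.
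\end{abstract}

\section{Introduction}\label{sec:intro}

A driver who enters a crowded district delays everyone who is already there, and is delayed by them in return. A planner who assigns entry times must therefore weigh two aims: spreading the users out shortens their trips, but it also moves them away from the times at which they wish to finish. For a continuum of users this trade-off is studied in the bathtub models of traffic, see \cite{AK} and \cite{Jin}. For finitely many users the planner's problem was introduced by Ravner and Nazarathy \cite{RN}, and the corresponding game was analysed in \cite{RHV}.

In the model of \cite{RN}, each of $N$ users needs one unit of service. When $q$ users are present, each is served at the rate
\begin{equation}\label{eq:rate}
v(q)=\beta-\alpha(q-1).
\end{equation}
The planner chooses the arrival times $a_i$, these determine the departure times $d_i$, and user $i$ pays $(d_i-d_i^*)^2+\gamma(d_i-a_i)$, where $d_i^*$ is a due date. The total cost is in general not convex in the arrival times. The main result of \cite{RN} (Proposition~4.1 and Algorithm~2 there) is that a region containing a global optimum splits into $\binom{2N}{N}/(N+1)$ explicit polytopes, on each of which the cost is an explicit convex quadratic function. That many convex programs thus solve the problem. The proof, which is the only one we know of, encodes the interleaving of arrivals and departures by two dual index sequences, derives a linear system for each interleaving, and then goes through all interleavings. The authors conjecture that finding the best one is NP-complete.

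We show that the optimum can be reached without considering interleavings at all. For users listed in order of arrival, the dynamics read $F(\va,\vd)=\one$ for an explicit concave map $F$. This identity is an intermediate line in the proof of \cite[Proposition~3.1]{RN}. Rather than resolving it into linear cases, we observe that for given departure times, the true arrival times are the \emph{latest} ones that satisfy $F(\va,\vd)\ge\one$. Later arrivals are cheaper, so nothing is lost by imposing only this inequality, which is a convex constraint. The resulting algorithm is a single convex program (Theorem~\ref{thm:one}), and its proof uses no index sequences, matrices, partition or search region. To recover the full statement of \cite{RN}, we then obtain the polytopes from the signs of the terms of $F$ (Theorem~\ref{thm:pieces}).

The tools are classical. Our comparison principle is a triangular case of the inverse monotonicity of M-functions \cite{Rhe}, and it is related to the theory of polyhedra with a least element \cite{CV}. Relaxing congestion equations to inequalities in order to gain convexity is the device that Carey \cite{Car} applied to the traffic assignment model of Merchant and Nemhauser \cite{MN}. Our contribution is to see that such a relaxation is convex and exact in the present model. No result of \cite{RN} is assumed.

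Section~\ref{sec:model} sets up the model, and Section~\ref{sec:dyn} proves the comparison principle. Section~\ref{sec:qp} contains the two theorems. Section~\ref{sec:search} draws consequences for local and coordinate searches, including the breakpoint bound of \cite{RN}, and Section~\ref{sec:concl} discusses extensions. Two elementary lemmas are proved in the appendix.

{\bf Notation:} Bold letters are column vectors, $\one$ is the all-ones vector, a prime denotes transposition and $\|\cdot\|$ is the Euclidean norm. Inequalities between vectors hold coordinatewise, and $u^+=\max\{u,0\}$. A vector is \emph{ordered} if it lies in $\cO=\{\vx\in\R^N: x_1\le\dots\le x_N\}$.

\section{Model}\label{sec:model}

Let $\cN=\{1,\dots,N\}$. The data are due dates $\vd^*\in\cO$ and numbers $\alpha,\gamma\ge0$ and $\beta$ such that the slowest rate, $\mu:=\beta-\alpha(N-1)$, is positive. A \emph{schedule} is a pair $(\va,\vd)\in\R^N\times\R^N$ such that for every $i\in\cN$ we have $a_i<d_i$ and
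\begin{equation}\label{eq:dyn}
\int_{a_i}^{d_i}v\big(q(t)\big)\,dt=1,
\qquad\text{where}\qquad
q(t)=\big|\{j\in\cN: a_j\le t\le d_j\}\big|.
\end{equation}
Since the rate is never below $\mu$, every schedule satisfies
\begin{equation}\label{eq:soj}
0<d_i-a_i\le 1/\mu,\qquad i\in\cN.
\end{equation}
A schedule is \emph{ordered} if $\va,\vd\in\cO$. It is \emph{optimal} if, among all schedules, it minimises
\[
C(\va,\vd)=\|\vd-\vd^*\|^2+\gamma\,\one'(\vd-\va).
\]

We need two elementary facts, which correspond to the preliminary lemmas of \cite[Section~2]{RN}.

\begin{lemma}\label{lem:order}
Every vector in $\R^N$ is the arrival vector of some schedule, and the departure vector of some schedule. In any schedule, $a_i\le a_j$ if and only if $d_i\le d_j$.
\end{lemma}

\begin{lemma}\label{lem:sort}
Sorting the arrival and departure times of a schedule gives an ordered schedule of no greater cost. The arrival vector of an ordered optimal schedule lies in
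\[
\cR=\{\va\in\cO:\ d_1^*-N/\mu\le a_1,\ \ a_N\le d_N^*+N/\mu\}.
\]
\end{lemma}

The set $\cR$ is the search region of \cite{RN}. We use it only to state their result in its original form.

\section{Comparison of Arrivals and Departures}\label{sec:dyn}

For arbitrary $\va,\vd\in\R^N$, define $F=(F_1,\dots,F_N)'$ by
\begin{equation}\label{eq:F}
F_i(\va,\vd)=\beta(d_i-a_i)-\alpha\sum_{j<i}(d_j-a_i)^+-\alpha\sum_{j>i}(d_i-a_j)^+ .
\end{equation}
As $u\mapsto u^+$ is convex, each $F_i$ is concave in $(\va,\vd)$.

\begin{proposition}\label{prop:key}
\begin{enumerate}
\item[(i)] A pair $(\va,\vd)\in\cO\times\cO$ is a schedule if and only if $F(\va,\vd)=\one$.
\item[(ii)] For all $\va,\vd,\vx,\vy\in\R^N$,
\[
F(\vx,\vd)\ge F(\va,\vd)\ \Longrightarrow\ \vx\le\va,
\qquad\quad
F(\va,\vy)\ge F(\va,\vd)\ \Longrightarrow\ \vy\ge\vd .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Either condition forces $a_i<d_i$ for all $i$. A user is served at rate $\beta$, less $\alpha$ for each other user present, and users $i<j$ are present together for a time $(d_i-a_j)^+$. So the integral in \eqref{eq:dyn} equals $F_i(\va,\vd)$.

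(ii) The function $F_i$ does not involve $a_j$ for $j<i$, and it is non-decreasing in $a_j$ for $j>i$. It is strictly decreasing in $a_i$, with slopes at most $-\beta+\alpha(i-1)\le-\mu$. Thus if $\vx\le\va$ fails, the largest $i$ with $x_i>a_i$ has $F_i(\vx,\vd)<F_i(\va,\vd)$.

In the same way, $F_i$ does not involve $d_j$ for $j>i$, is non-increasing in $d_j$ for $j<i$, and is strictly increasing in $d_i$. Thus if $\vy\ge\vd$ fails, the smallest $i$ with $y_i<d_i$ has $F_i(\va,\vy)<F_i(\va,\vd)$.
\end{proof}

Let $\va\in\cO$. By Lemma~\ref{lem:order} there is a schedule with these arrivals, and every such schedule is ordered. By (ii), the map $F(\va,\cdot)$ is injective. Hence the departure vector $\vd(\va)$ is unique, and it is the only solution in $\R^N$ of $F(\va,\vd)=\one$. Likewise, each $\vd\in\cO$ has a unique arrival vector $\va(\vd)\in\cO$. Relabelling the users extends uniqueness to unordered vectors, so the objective of \cite{RN},
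\[
c(\va)=C\big(\va,\vd(\va)\big),\qquad \va\in\R^N,
\]
is well defined.

\section{Convex Quadratic Formulation}\label{sec:qp}

We now relax the equations $F=\one$ and consider the convex program
\begin{equation}\label{eq:P}
\min_{\vx\in\R^N,\ \vd\in\cO}\ C(\vx,\vd)\qquad\text{s.t.}\qquad F(\vx,\vd)\ge\one .
\end{equation}

\begin{theorem}\label{thm:one}
There is exactly one ordered optimal schedule $(\hat\va,\hat\vd)$, and it solves \eqref{eq:P}. Every solution of \eqref{eq:P} has $\vd=\hat\vd$, and if $\gamma>0$ it also has $\vx=\hat\va$.
\end{theorem}

\begin{proof}
The ordered schedules form a non-empty set, which is closed by Proposition~\ref{prop:key}(i). By \eqref{eq:soj}, $C$ has bounded sublevel sets on it. So $C$ attains its minimum there at some $(\hat\va,\hat\vd)$, and this schedule is optimal since sorting does not increase the cost. Like every ordered schedule, it is feasible for \eqref{eq:P}.

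If $(\vx,\vd)$ is feasible, then $F(\vx,\vd)\ge\one=F(\va(\vd),\vd)$. Proposition~\ref{prop:key}(ii) gives $\vx\le\va(\vd)$, and therefore
\begin{equation}\label{eq:chain}
C(\vx,\vd)\ \ge\ C\big(\va(\vd),\vd\big)\ \ge\ C(\hat\va,\hat\vd).
\end{equation}
Hence every ordered optimal schedule solves \eqref{eq:P}. The feasible set is convex, and $C$ is a strictly convex function of $\vd$ plus a linear function of $\vx$, so all solutions have the same $\vd$. As $\hat\va=\va(\hat\vd)$, the ordered optimal schedule is unique. If $\gamma>0$, the first inequality in \eqref{eq:chain} is strict unless $\vx=\va(\vd)$.
\end{proof}

\begin{corollary}\label{cor:poly}
An optimal schedule is obtained from one convex quadratic program with $O(N^2)$ variables and linear constraints. For rational data it can be computed exactly in polynomial time.
\end{corollary}

\begin{proof}
Introduce variables $z_{ij}$ for $i<j$. The condition $F(\vx,\vd)\ge\one$ holds if and only if they can be chosen so that
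\[
z_{ij}\ge0,\qquad z_{ij}\ge d_i-x_j,\qquad
\beta(d_i-x_i)-\alpha\sum_{j<i}z_{ji}-\alpha\sum_{j>i}z_{ij}\ge1 .
\]
For $\gamma>0$ we solve \eqref{eq:P} in this form. For $\gamma=0$ we have $\hat\vd=\vd^*$, and by Proposition~\ref{prop:key}(ii) the vector $\hat\va$ is the unique maximiser of $\one'\vx$ subject to $F(\vx,\vd^*)\ge\one$, which is a linear program. The last claim follows from the theorem of Kozlov, Tarasov and Khachiyan \cite{KTK}: a convex quadratic program with rational data and linear constraints can be solved exactly in time polynomial in the binary length of its input.
\end{proof}

Thus the scheduling problem is not NP-hard, unless $\mathrm{P}=\mathrm{NP}$. A small example shows how this is compatible with the non-convexity of $c$.

\begin{example}
Let $N=2$, $\beta=\gamma=1$, $\alpha=1/2$ and $\vd^*=\mathbf{0}$. Write $\vd=(m-\delta/2,\,m+\delta/2)'$ with $\delta\ge0$. The equations $F=\one$ hold when both sojourn times equal $\max\{1,2-\delta\}$, so the cost is
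\[
2m^2+\delta^2/2+2\max\{1,2-\delta\}.
\]
This is convex in $\vd$, with its minimum at $m=0$, $\delta=1$. On the other hand, the arrival vectors $(-3,-3)'$ and $(-4,-2)'$ cost $6$ and $12$, while their midpoint costs $10.5$.
\end{example}

\subsection{Piecewise Quadratic Cost and Exhaustive Search}

It remains to describe $c$ itself. Let $\cK$ be the set of ordered vectors $\vk\in\cN^N$ with $k_i\ge i$ for all $i$. These encode the lattice paths from $(0,0)$ to $(N,N)$ that never pass below the diagonal, so $|\cK|$ is the Catalan number $\binom{2N}{N}/(N+1)$, see \cite{Sta}.

Given $\vk\in\cK$, replace $(d_i-a_j)^+$, for each pair $i<j$ and wherever it occurs in $F$, by $d_i-a_j$ if $j\le k_i$ and by $0$ otherwise. The result is a linear map $D_\vk\vd-A_\vk\va$, namely
\[
[D_\vk\vd-A_\vk\va]_i=\beta(d_i-a_i)-\alpha\sum_{j:\,j<i\le k_j}(d_j-a_i)-\alpha\sum_{j:\,i<j\le k_i}(d_i-a_j).
\]
The matrix $D_\vk$ is lower triangular, $A_\vk$ is upper triangular, and their diagonal entries are at least $\mu$. Put $\Theta_\vk=D_\vk^{-1}A_\vk$ and $\veta_\vk=D_\vk^{-1}\one$, and, with $a_{N+1}=\infty$,
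\[
\PP_\vk=\big\{\va\in\cO:\ a_{k_i}\le[\Theta_\vk\va+\veta_\vk]_i\le a_{k_i+1}\ \text{ for all } i\in\cN\big\}.
\]

\begin{theorem}[Ravner and Nazarathy]\label{thm:pieces}
The polyhedra $\PP_\vk$, $\vk\in\cK$, cover $\cO$ and have disjoint interiors. On $\PP_\vk$ we have $\vd(\va)=\Theta_\vk\va+\veta_\vk$, and $c$ equals the strictly convex quadratic function
\[
c_\vk(\va)=\|\Theta_\vk\va+\veta_\vk-\vd^*\|^2+\gamma\,\one'(\Theta_\vk\va+\veta_\vk-\va).
\]
Minimising $c_\vk$ over the polytope $\PP_\vk\cap\cR$ for each $\vk\in\cK$, and keeping the best result, gives a global minimiser of $c$.
\end{theorem}

\begin{proof}
If $\va\in\cO$ and $a_{k_i}\le d_i\le a_{k_i+1}$ for all $i$, then the replacement changes no term of $F$, so $F(\va,\vd)=D_\vk\vd-A_\vk\va$. We use this twice. For $\va\in\PP_\vk$ and $\vd=\Theta_\vk\va+\veta_\vk$ it gives $F(\va,\vd)=\one$, that is, $\vd=\vd(\va)$. Hence $c=c_\vk$ on $\PP_\vk$, and $c_\vk$ is strictly convex because $\Theta_\vk$ is invertible. For any $\va\in\cO$, take $\vd=\vd(\va)$ and $k_i=\max\{j:a_j\le d_i\}$. Then $\vk\in\cK$, since $\vd$ is ordered and $a_i<d_i$. Now the identity gives $D_\vk\vd-A_\vk\va=\one$, so $\va\in\PP_\vk$.

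Suppose that $\va\in\PP_\vk\cap\PP_{\mathbf{l}}$ with $k_i<l_i$. Then $d_i(\va)\le a_{k_i+1}\le a_{l_i}\le d_i(\va)$, so $[\Theta_\vk\va+\veta_\vk]_i=a_{k_i+1}$. The left side involves only $a_1,\dots,a_{k_i}$, because $D_\vk^{-1}$ is lower triangular and the first $i$ rows of $A_\vk$ vanish beyond column $k_i$. The intersection therefore lies in a hyperplane. Finally, the global minimiser $\hat\va$ belongs to $\cR$ by Lemma~\ref{lem:sort}, and hence to one of the polytopes.
\end{proof}

\begin{remark}
With $h_i=\min\{h:k_h\ge i\}$, the condition $j<i\le k_j$ reads $h_i\le j<i$. So $D_\vk$ and $A_\vk$ are the matrices of \cite[Proposition~3.1]{RN}, and $\PP_\vk\cap\cR$ are the polytopes of \cite[Proposition~4.1]{RN}. Expanding $c_\vk$ gives the coefficients computed in the proof of the latter.
\end{remark}

\section{Local and Single Coordinate Search}\label{sec:search}

The heuristics of \cite{RN} look for a local minimum of $c$, and optimise one arrival time while the others are held fixed. The comparison principle bears on both, through the following lemma.

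\begin{lemma}\label{lem:convex}
On $\cO$, each coordinate of $\vd(\cdot)$ is convex and each coordinate of $\va(\cdot)$ is concave.
\end{lemma}

\begin{proof}
A convex combination $(\vx,\vy)$ of two ordered schedules has $F(\vx,\vy)\ge\one$, by concavity. Proposition~\ref{prop:key}(ii) gives $\vd(\vx)\le\vy$ and $\va(\vy)\ge\vx$.
\end{proof}

\begin{proposition}
The only local minimiser of $c$ on $\cO$ is $\hat\va$.
\end{proposition}

\begin{proof}
The map $\va(\cdot)$ is continuous on $\cO$, because its graph is closed and it is locally bounded by \eqref{eq:soj}. So the departure vector of a local minimiser of $c$ is a local minimiser of $\vd\mapsto C(\va(\vd),\vd)$ on $\cO$. This function is convex by Lemma~\ref{lem:convex}. The minimum is therefore global, and Theorem~\ref{thm:one} applies.
\end{proof}

This agrees with the experiments of \cite[Section~6]{RN}, where the heuristic reached the global optimum in every instance that could be checked. Next we recover the $O(N^3)$ bound of \cite[Proposition~5.1]{RN}. The count given there has a smaller constant, and it proceeds by tracking sign changes of recursively defined slopes.

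\begin{proposition}
Let one arrival time $x$ range over $\R$ while the others are fixed. Fewer than $N^3$ points cut $\R$ into open intervals on each of which the order of all arrivals and departures is constant and all departure times are affine in $x$.
\end{proposition}

\begin{proof}
Cut first at the $N-1$ fixed arrival times. On each of the at most $N$ resulting intervals, relabel the users so that $\va\in\cO$. For $i<j$ the function $d_i-a_j$ is convex in $x$ by Lemma~\ref{lem:convex}, so two further cuts make its sign (positive, negative or zero) constant on every open piece. These signs determine the order of events and the vector $\vk$, and Theorem~\ref{thm:pieces} shows that $\vd$ is affine on each piece. The number of cuts is at most $N-1+2N\binom{N}{2}<N^3$.
\end{proof}

\section{Conclusion and Outlook}\label{sec:concl}

The non-convexity of this scheduling problem comes from the choice of arrival times as variables. In terms of ordered departure times the cost is convex, and one quadratic program replaces the exhaustive search.

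The arguments extend to the more general costs proposed in \cite[Section~7]{RN}. The affine formula for $\vd(\va)$ does not depend on the cost, so any convex function of $(\va,\vd)$ gives an objective that is convex on each $\PP_\vk$. The first inequality in \eqref{eq:chain} uses only that $C$ is non-increasing in the arrival times. For any convex cost with this property, minimisation over ordered schedules is again a single convex program.

Three variations are not covered by the single program. Penalties for late arrival destroy this monotonicity, user-dependent penalties may make the best order of users unknown, and unequal demands allow users to overtake one another. We leave the complexity of these problems open.

\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:order}]
Given $\va$, run the system: admit user $i$ at time $a_i$, and remove it once it has received one unit of service. Between consecutive events the rate is constant and at least $\mu$, so the next event is well defined, and after $2N$ events we have a schedule. Reversing time shows that $(\va,\vd)$ is a schedule exactly when $(-\vd,-\va)$ is one, so the departures can be prescribed instead.

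For the last claim we use the cumulative service $S(t)=\int_0^t v(q(u))\,du$, a standard device for processor sharing and bathtub models \cite{GPW,Jin}. Here $v(0)=\beta+\alpha>0$ by \eqref{eq:rate}. The function $S$ is strictly increasing and $S(d_i)=S(a_i)+1$ for every $i$, so $\va$ and $\vd$ are in the same order.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sort}]
We adapt the interchange and shifting arguments of \cite{RN}. By Lemma~\ref{lem:order}, one permutation of the users sorts both $\va$ and $\vd$, so the result is a schedule. Sorting preserves $\sum_i(d_i-a_i)$ and $\sum_i d_i^2$, and by the rearrangement inequality it does not decrease $\sum_i d_id_i^*$. Hence it does not increase $C$.

A busy period is a connected component of $\bigcup_i[a_i,d_i]$. By \eqref{eq:soj} its length is at most $N/\mu$. Distinct busy periods are a positive distance apart, so translating one of them slightly gives a schedule with the same sojourn times. If $a_1<d_1^*-N/\mu$, all users of the first busy period leave before $d_1^*$, and a small shift to the right lowers the cost. If $a_N>d_N^*+N/\mu$, all users of the last busy period leave after $d_N^*$, and a small shift to the left lowers the cost.
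\end{proof}

\end{document}
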